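\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title[Non-identifiability from the distribution at one time]{On the Non-Identifiability of a Diffusion Process from its Distribution at One Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For every $T>0$ and $k\geqslant 2$, we construct $k$ distinct smooth drift functions, bounded and with bounded derivative, whose one-dimensional diffusion processes have the same starting point, the same constant volatility and exactly the same distribution at time $T$. So, the drift cannot be consistently estimated over this class from independent copies observed at time $T$ only. An analogous result is proved for smooth volatility functions, bounded and bounded away from zero, in driftless models. In particular, the call prices at one maturity and all strikes do not determine a time-independent local volatility.
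\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X=(X_t)_{t\in[0,T]}$ be the solution of
\begin{equation}\label{main}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s\textrm{ $;$ }t\in[0,T],
\end{equation}
where $x_0\in\mathbb R$ is known, $B$ is a Brownian motion, $b\in C^1(\mathbb R)$ has a bounded derivative, and $\sigma$ is bounded, Lipschitz continuous and bounded away from zero. This is the model of Halconruy and Marie (2022) when the jumps have size zero.

From $N$ independent copies $X^1,\dots,X^N$ observed on $[0,T]$, the drift can be estimated without any ergodicity condition (see Comte and Genon-Catalot (2020), Halconruy and Marie (2022)). Now, assume that each copy is measured once, at time $T$, as happens when the measurement destroys the individual. The data then reveal only the distribution of $X_T$. This is one function of one variable, just like the unknown coefficient. Does it determine $b$ when $\sigma$ is known? Does it determine $\sigma$ when $b=0$?

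Several neighbouring questions have a positive answer. When $\sigma$ is known, the invariant density determines the drift of an ergodic scalar diffusion (see Gobet et al. (2004), Schwank and Drton (2026)). The distribution at an independent exponential time gives the volatility of a martingale diffusion by an explicit formula (see Cox et al. (2011)), and so do the distributions at all times (see Dupire (1994)).

At one deterministic time, the question on $\sigma$ is the inverse problem of option pricing of Bouchouev and Isakov (1997, 1999). They prove uniqueness under additional information, for instance when the volatility is already known on an interval of strikes. Bouchouev et al. (2002) study its linearization at a constant volatility. Ekstr\"om et al. (2013) and Noble (2013) prove the existence of a generalized martingale diffusion with a prescribed distribution at time $T$, and do not settle uniqueness. The uniqueness theory of Isakov (1991) for parabolic equations with final data requires a monotonicity in time which a transition density does not have. To our knowledge, both questions above were open.

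This paper answers both negatively, with smooth, bounded and uniformly elliptic coefficients. Moreover, the number of coefficients sharing one distribution can be arbitrarily large. The starting point is a counterexample with four states. Passing from birth and death chains to diffusions by topological arguments is an idea used for existence by Ekstr\"om et al. (2013) and Noble (2013). Here, several solutions have to be kept apart, and the distributions have to agree exactly on the whole line with bounded coefficients.

Section \ref{s_main} states the results. Section \ref{s_chain} gives the counterexamples on a finite state space, and Section \ref{s_tail} the result used to match the tails. All the proofs are gathered in Appendix \ref{s_proofs}.
\\
\\
\textbf{Notations and basic definitions:}
\begin{itemize}
\item $g_t(y):=(2\pi t)^{-1/2}e^{-y^2/(2t)}$, $\varphi:=g_1$ and $\Psi(y):=\int_y^\infty\varphi$.
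\item $W^{l,\infty}$ is the usual Sobolev space on $(0,\infty)$. The constant $C$ may change from line to line. The components of a vector of $\mathbb R^n$ are indexed by $0,\dots,n-1$.
\item A $C^1$ map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is \emph{$k$-fold} if it takes the same value at $k$ distinct points at which its differential is invertible. This property is invariant under diffeomorphisms. By the inverse function theorem, it is stable under perturbations which are $C^1$-small near these points, and the points move little. For holomorphic maps, uniform smallness on complex neighbourhoods suffices.
\item For $\delta>0$, a function $\nu:(0,\infty)\to\mathbb R_+$ is \emph{$\delta$-admissible} if $\int_0^\infty\nu\leqslant1$, if $\nu$ is $C^1$ with $|\nu|+|\nu'|\leqslant\delta$ on $[1/2,1]$, and if
\[
\widehat\nu(\lambda):=\int_0^\infty e^{-\lambda t}\nu(t)dt\geqslant e^{-\delta\sqrt\lambda}\textrm{ $;$ }\forall\lambda\geqslant1.
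\]
\end{itemize}

\section{Non-identifiability of the drift and of the volatility}\label{s_main}
\subsection{The main results}
Fix $T>0$, $x_0\in\mathbb R$ and an integer $k\geqslant2$.

\begin{theorem}\label{th_drift}
Let $\sigma$ be a positive constant. There exist distinct functions $b_1,\dots,b_k\in C^\infty(\mathbb R)$, bounded and with bounded derivative, such that the distribution of $X_T$ in Equation (\ref{main}) is the same for $b=b_1,\dots,b_k$.
\end{theorem}

\begin{theorem}\label{th_vol}
For each of the two equations
\[
X_t=x_0+\int_0^t\sigma(X_s)dB_s
\quad\textrm{and}\quad
S_t=e^{x_0}+\int_0^t\sigma(\log S_s)S_sdB_s,
\]
there exist distinct positive functions $\sigma_1,\dots,\sigma_k\in C^\infty(\mathbb R)$, bounded, bounded away from zero and with bounded derivative, such that the distribution of the solution at time $T$ is the same for $\sigma=\sigma_1,\dots,\sigma_k$. For the second equation, the $k$ models therefore give the same call price $\mathbb E((S_T-K)_+)$ for every strike $K>0$.
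\end{theorem}
\noindent
{\bf Remarks:}
\begin{enumerate}
\item Let $f_{T,l}$ be the time average on $[0,T]$ of the density of $X_t$ under $b_l$. For every $N$, any estimator $\widehat b$ computed from $X_T^1,\dots,X_T^N$ has the same distribution under $b_1$ and $b_2$. So,
\[
\max_{l\in\{1,2\}}\mathbb E_{b_l}\left(\int(\widehat b-b_l)^2f_{T,l}\right)
\geqslant\frac14\int(b_1-b_2)^2(f_{T,1}\wedge f_{T,2})>0.
\]
\item By adding independent Brownian components, Theorem \ref{th_drift} extends to gradient drifts in every dimension.
\item The bounds on the coefficients come from successive limits and are not explicit. The theorems do not exclude uniqueness under a prescribed small bound or a shape constraint. They rule out identifiability in any class of jump diffusions containing these continuous models, but the case of a fixed nonzero jump component is not treated.
\end{enumerate}

\subsection{Reduction to the half-line}\label{s_half}
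By translation and scaling, assume that $x_0=0$, $T=1$, and $\sigma=1$ in Theorem \ref{th_drift}. We work with the generator $\frac12af''+bf'$, where $a=\sigma^2$ is even and $b$ is odd, in two cases:
\begin{itemize}
\item {\bf Case D:} $a=1$ and $b$ is unknown.
\item {\bf Case V:} $a$ is unknown and $b(x)=c\tanh(cx)a(x)$, where $c\geqslant0$ is a constant.
\end{itemize}
The process is symmetric. So, it suffices to match the distributions of $|X_1|$, and $|X|$ is the diffusion on $\mathbb R_+$ with the same coefficients, started and reflected at $0$.

Case D gives Theorem \ref{th_drift}, and Case V with $c=0$ gives the first part of Theorem \ref{th_vol}. Case V with any one $c>0$ gives the second part. Indeed, with respect to the driftless equation, the drifts $c\tanh(cx)a(x)$ and $-ca(x)$ have the Girsanov densities
\[
\cosh(cX_1)e^{-c^2\langle X\rangle_1/2}\quad\textrm{and}\quad e^{-cX_1}e^{-c^2\langle X\rangle_1/2}.
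\]
The two distributions at time $1$ thus differ by the factor $e^{-cx}/\cosh(cx)$, which does not depend on $a$. Under the second drift, $S:=e^{2cX}$ satisfies $dS_t=2c\sigma(\log(S_t)/(2c))S_tdB_t$.

\section{Counterexamples on a finite state space}\label{s_chain}
\subsection{An unknown potential}
For $V\in\mathbb R^n$ and $\kappa\in\mathbb R_+^{n-1}$, let $\mathbf A=\mathbf A(V,\kappa)$ be the tridiagonal matrix such that $\mathbf A_{i,i}=V_i$, $\mathbf A_{i,i+1}=1$ and $\mathbf A_{i+1,i}=\kappa_i$. Let $P(V,\kappa)$ be the first row of $e^{\mathbf A}$. Its components are positive.

\begin{proposition}\label{p_pot}
For every $k\geqslant2$, there exist $n$ and $\kappa\in(0,\infty)^{n-1}$ such that $V\mapsto P(V,\kappa)$ is $k$-fold. For $k=2$, one can take $n=4$.
\end{proposition}

The mechanism is the following. The number $P_y$ is a weighted sum over the paths from $0$ to $y$. If $V_2$ is large, the paths which visit state $2$ spend very little time elsewhere. Their weight can be tuned so that they govern the variations of $P_1$ in $(V_0,V_1)$, but not those of $P_0$. Such a path ending at $1$ visits $0$ once and $1$ twice, so $P_1$ only measures $V_0+2V_1$. Along a line on which this quantity is constant, $P_0$ takes each large value twice. A fourth state, with a much larger potential, makes $V_2$ readable from the remaining data.

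\subsection{Birth and death chains}
Let $\mathbf Q$ be the generator of a chain on $\{0,\dots,n-1\}$, started at $0$, with upward rates $\alpha_i$ and downward rates $\beta_i$. Here $\beta_0=0$, and the upward jump from $n-1$ kills the chain. Let $\pi(\mathbf Q)$ be the first row of $e^{\mathbf Q}$. The \emph{flux} of a vector $\mu$ is
\[
\Phi_{\mathbf Q}(\mu):=(\alpha_i\mu_i-\beta_{i+1}\mu_{i+1})_{i<n}\quad\textrm{with}\quad\beta_n\mu_n:=0.
\]
Fix $\mu,\rho\in(0,\infty)^n$. For $j\in(0,\infty)^n$, set $v_n:=0$ and, for $i<n$,
\begin{equation}\label{def_v}
v_i:=\begin{cases}\exp(-2\sum_{l<i}\rho_lj_l)&\textrm{in Case D,}\\ 2\sum_{l\geqslant i}\rho_lj_l&\textrm{in Case V,}\end{cases}
\qquad m_i:=\frac{\mu_i}{v_i},\qquad s_i:=\frac{v_i-v_{i+1}}{2j_i}.
\end{equation}
Let $\mathbf Q(j)$ be the generator with rates $\alpha_i=1/(2m_is_i)$ and, for $i\geqslant1$, $\beta_i=1/(2m_is_{i-1})$. Then $\Phi_{\mathbf Q(j)}(\mu)=j$. Finally, let $\nu_j$ be the density of the lifetime of this chain, and let
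\[
\Gamma(j):=\Phi_{\mathbf Q(j)}(\pi(\mathbf Q(j)))
\]
be its actual flux at time $1$.

\begin{proposition}\label{p_chain}
In both cases, for every $k\geqslant2$ and $\delta>0$, there exist $n$, $\mu$ and $\rho$, with $\sum_i\mu_i<1$, such that $\Gamma$ has $k$ distinct fixed points at which $\mathbf I-D\Gamma$ is invertible. Moreover, $\nu_j$ is $\delta$-admissible for every $j$ close enough to one of them.
\end{proposition}

\section{Matching a Gaussian tail}\label{s_tail}
The chain will be embedded in an interval $[0,x_*]$. Beyond $x_*$, the process will be close to a Brownian motion. Consider $\mathbb F:=W^{1,\infty}$, and the Banach space
\[
\mathbb X:=\begin{cases}\mathbb F&\textrm{in Case D,}\\
\{e\in W^{3,\infty}:e(0)=0\textrm{, and $ye'(y)$, $ye''(y)$ are bounded}\}&\textrm{in Case V,}\end{cases}
\]
with its natural norm. A small $e\in\mathbb X$ defines coefficients on $[x_*,\infty)$ by
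\begin{equation}\label{outer}
b(x_*+y):=e(y)\textrm{ in Case D},\qquad a(x_*+y+e(y)):=(1+e'(y))^2\textrm{ in Case V}.
\end{equation}
Let $q_t^e$ be the Lebesgue density at time $t$ of the diffusion with these coefficients, started and reflected at $x_*$.

\begin{proposition}\label{p_tail}
There exist a closed ball $\mathbb B\subset\mathbb X$ centered at $0$ and $\delta,c_0>0$, not depending on $x_*$, with the following property. If $\nu$ is $\delta$-admissible (and $c\leqslant c_0$ in Case V), then there is exactly one $e=e[\nu]\in\mathbb B$ such that
\[
\int_0^1\nu(t)q_{1-t}^e(\cdot)dt\quad\textrm{is proportional to}\quad\varphi(\cdot-x_*)\quad\textrm{on }[x_*,\infty).
\]
Moreover, $q_t^e(x_*)\leqslant Ct^{-1/2}$ for every $e\in\mathbb B$ and $t\in(0,1]$.
\end{proposition}

\appendix
\section{Proofs}\label{s_proofs}
\subsection{Proof of Proposition \ref{p_pot}}
The following lemma describes the effect of one additional state with a large potential. Let $D_y(\lambda)$ be the determinant of the upper left $y\times y$ block of $\lambda\mathbf I-\mathbf A$, with $D_0:=1$. When $\lambda\to\infty$,
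\begin{equation}\label{det}
D_y(\lambda)=\lambda^y\left(1-\frac{V_0+\dots+V_{y-1}}{\lambda}+O(\lambda^{-2})\right).
\end{equation}

\begin{lemma}\label{l_add}
Fix $n\geqslant2$, $\kappa$ and $q>0$. Set $\varepsilon:=Z^qe^{-Z}$, $P:=P(V,\kappa)$ and $P^+:=P((V,Z+t),(\kappa,\varepsilon))$. When $Z\to\infty$, uniformly for $(V,t)$ in compact subsets of $\mathbb C^{n+1}$,
\begin{align*}
P_y^+&=P_y+Z^qe^t\kappa_y\cdots\kappa_{n-2}\frac{D_y(Z+t)}{D_n(Z+t)^2}+O(e^{-Z/2})\textrm{ $;$ }y<n,\\
\varepsilon P_n^+&=\frac{Z^qe^t}{D_n(Z+t)}+O(e^{-Z/2}).
\end{align*}
\end{lemma}

\subsubsection{Steps of the proof}
All the limits below are locally uniform for complex arguments, and then hold in $C^1$.
\\
\\
{\bf Step 1 (two states).} Take $n=2$ and $\kappa_0=1$. By the Feynman-Kac formula,
\[
P_0(V)=\int_{[0,1]}e^{V_0\tau+V_1(1-\tau)}\varpi(d\tau),
\]
where $\tau$ is the time spent at $0$ and $\varpi$ is a finite positive measure with support $[0,1]$. So, $x\mapsto P_0(-2x,x)$ is convex and tends to infinity at both ends. It takes any value above its minimum at two points, with nonzero derivative. Therefore, $V\mapsto(P_0(V),V_0+2V_1)$ is $2$-fold.
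\\
\\
{\bf Step 2 (three states).} By Lemma \ref{l_add} with $q=9/2$ and $t=0$, and by (\ref{det}),
\[
P_0^+=P_0+Z^{1/2}+O(Z^{-1/2}),\qquad P_1^+=Z^{3/2}+Z^{1/2}(V_0+2V_1)+O(1).
\]
So, $(P_0^+-Z^{1/2},Z^{-1/2}P_1^+-Z)$ converges to the map of Step 1. Fix a large value $z$ of $Z$. This gives a three-state matrix for which $(V_0,V_1)\mapsto(P_0,P_1)(V_0,V_1,z)$ is $2$-fold.
\\
\\
{\bf Step 3 (four states).} Apply Lemma \ref{l_add} to this three-state matrix, with $q=11/2$ and with $V_0,V_1,V_2,t$ all variable. For $y\leqslant2$, the term added to $P_y$ is $e^tZ^{y-1/2}\kappa_y\cdots\kappa_1(1+O(1/Z))$. Moreover, $(D_3/D_2)(Z+t)=Z+t-V_2+O(1/Z)$. Then,
\[
\left(P_0^+,\ P_1^+-\frac{\kappa_1P_2^+}{Z},\ \frac{P_2^+}{Z^{3/2}},\ \frac{\varepsilon P_3^+}{P_2^+}-Z\right)
\xrightarrow[Z\to\infty]{}(P_0,\ P_1,\ e^t,\ t-V_2).
\]
By Step 2, the limit is $2$-fold at two points such that $(V_2,t)=(z,0)$. The left-hand side is the image of $P^+$ by a diffeomorphism of $\{P_2^+>0\}$. This proves the case $k=2$.
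\\
\\
{\bf Step 4 (conclusion).} Consider two matrices $\mathbf A=\mathbf A(V,\kappa)$ and $\mathbf A'=\mathbf A(V',\kappa')$, the first one of size $n$. Concatenate them by taking the diagonal $(V,V'+\Lambda)$ and the subdiagonal $(\kappa,0,\kappa')$. The first $n$ components of the resulting vector are $P(V,\kappa)$, and the component $n+y$ is
\[
\int_0^1(e^{t\mathbf A})_{0,n-1}e^{\Lambda(1-t)}(e^{(1-t)\mathbf A'})_{0,y}dt.
\]
Since $(e^{t\mathbf A})_{0,n-1}=t^{n-1}/(n-1)!+O(t^n)$, its product with $\Lambda^ne^{-\Lambda}$ converges to $P_y(V',\kappa')$ when $\Lambda\to\infty$. So, a $k$-fold map and a $2$-fold map give a $2k$-fold one for $\Lambda$ large. By stability, the zero entry of the subdiagonal can then be made positive. An induction ends the proof.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_add}}
Consider $\mathbf G:=(\lambda\mathbf I-\mathbf A)^{-1}$. By Cramer's rule, $\mathbf G_{0,n-1}=1/D_n$ and $\mathbf G_{n-1,y}=\kappa_y\cdots\kappa_{n-2}D_y/D_n$. By block inversion, the resolvent $\mathbf G^+$ of the enlarged matrix satisfies
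\[
\mathbf G_{0,n}^+=\frac{\mathbf G_{0,n-1}}{\lambda-Z-t-\varepsilon\mathbf G_{n-1,n-1}}
\quad\textrm{and}\quad
\mathbf G_{0,y}^+=\mathbf G_{0,y}+\varepsilon\mathbf G_{0,n}^+\mathbf G_{n-1,y}\textrm{ $;$ }y<n.
\]
To compute $P^+$, integrate $e^\lambda\mathbf G^+/(2i\pi)$ on a fixed circle surrounding the spectrum of $\mathbf A$, and on the unit circle centered at $Z+t$. The first circle contributes $P_y+O(\varepsilon)$ to $P_y^+$, and $O(\varepsilon)$ to $\varepsilon P_n^+$. On the second one, removing $\varepsilon\mathbf G_{n-1,n-1}$ from the denominator changes these two quantities by $O(\varepsilon^2e^Z)$. The residue at $Z+t$ then gives the result.\hfill$\Box$

\subsection{Proof of Proposition \ref{p_chain}}
For $i<n-1$, consider
\[
r_i(\mathbf Q,\mu):=\frac{1}{2\Phi_{\mathbf Q}(\mu)_i}\log\left(\frac{\alpha_i\mu_i}{\beta_{i+1}\mu_{i+1}}\right)\textrm{ in Case D},
\qquad r_i(\mathbf Q,\mu):=\frac{\beta_{i+1}}{\alpha_{i+1}}\textrm{ in Case V}.
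\]
By (\ref{def_v}), $r_i(\mathbf Q(j),\mu)$ equals $\rho_i$ in Case D and $\rho_{i+1}/\rho_i$ in Case V, whatever $j$ is. Conversely, $\mu$, a positive flux $\Phi_{\mathbf Q}(\mu)$ and $r(\mathbf Q,\mu)$ determine $\mathbf Q$. The rates are obtained edge by edge in Case D, and by descending induction in Case V.

Let us show that $F(\mathbf Q):=(\pi(\mathbf Q),r(\mathbf Q,\pi(\mathbf Q)))$ is $k$-fold as a function of the $2n-1$ rates. For $\Lambda$ large, parametrize the rates by $(V,\kappa)$ through
\[
\alpha_i+\beta_i=\Lambda-V_i\quad\textrm{and}\quad\alpha_i\beta_{i+1}=\kappa_i.
\]
Then $\alpha_i=\Lambda+O(1)$, and a diagonal conjugation gives
\begin{equation}\label{conj}
(e^{t\mathbf Q})_{0,i}=e^{-\Lambda t}\alpha_0\cdots\alpha_{i-1}(e^{t\mathbf A})_{0,i}.
\end{equation}
So, writing $F=(\pi,r)$, we have $e^\Lambda\Lambda^{-i}\pi_i\to P_i(V,\kappa)$ when $\Lambda\to\infty$. In Case V, $\Lambda^2r_i\to\kappa_i$. In Case D, with $\theta_i:=\kappa_iP_{i+1}/P_i$,
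\[
2\Lambda\pi_ir_i-\log\Lambda=\frac{\Lambda\log(\alpha_i/\theta_i)}{\alpha_i-\theta_i}-\log\Lambda\longrightarrow-\log\theta_i.
\]
These limits are uniform on complex neighbourhoods of the $k$ points given by Proposition \ref{p_pot}. In both cases, up to diffeomorphisms, $F$ thus converges to the $k$-fold map $(V,\kappa)\mapsto(P(V,\kappa),\kappa)$.

For $\Lambda$ large, we get distinct generators $\mathbf Q^1,\dots,\mathbf Q^k$, at which $DF$ is invertible, with a common image $(\mu,r)$. Their parameters $(V,\kappa)$ remain bounded, the fluxes $j^l:=\Phi_{\mathbf Q^l}(\mu)$ are positive, and $\sum_i\mu_i<1$. Choose $\rho$ corresponding to $r$. By the first paragraph, $\mathbf Q(j^l)=\mathbf Q^l$. So, the $j^l$'s are distinct fixed points of $\Gamma$. Now,
\[
j-\Gamma(j)=\Phi_{\mathbf Q(j)}(\mu-\pi(\mathbf Q(j))),
\]
and the linear map $\Phi_{\mathbf Q}$ is triangular and invertible. If $w$ belongs to the kernel of $\mathbf I-D\Gamma(j^l)$, then the derivative of $\pi(\mathbf Q(j))$ at $j^l$ in the direction $w$ vanishes. Since $r(\mathbf Q(j),\mu)$ is constant, the derivative of $F(\mathbf Q(j))$ vanishes too. The same then holds for $\mathbf Q(j)$, and for $j=\Phi_{\mathbf Q(j)}(\mu)$. So, $w=0$.

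Finally, by Cramer's rule, $\widehat\nu_j(\lambda)=\prod_i(1+\lambda/\lambda_i)^{-1}$, where the $\lambda_i$'s are the (real) eigenvalues of $-\mathbf Q(j)$. Near $j^l$ they are larger than $\Lambda/2$. Since $\log(1+x)\leqslant\sqrt x$, we get $\widehat\nu_j(\lambda)\geqslant\exp(-n\sqrt{2\lambda/\Lambda})$. By (\ref{conj}), $|\nu_j|+|\nu_j'|\leqslant C\Lambda^{n+1}e^{-\Lambda/2}$ on $[1/2,1]$. So, $\nu_j$ is $\delta$-admissible if $\Lambda$ is large enough.\hfill$\Box$

\subsection{Proof of Proposition \ref{p_tail}}
Let $Y$ be the diffusion on $\mathbb R_+$ with unit volatility and drift $\mathfrak b\in\mathbb F$, started and reflected at $0$. By the Girsanov and It\^o-Tanaka formulas, its density at time $t$ is
\begin{equation}\label{FK}
2g_t(y)\exp\left(\int_0^y\mathfrak b\right)H(t,y),
\end{equation}
where $g_tH(t,\cdot)$ is the Feynman-Kac kernel from $0$ of the Brownian motion on $\mathbb R$ with the (signed) killing measure
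\[
\mathcal U(dx):=U(|x|)dx+\mathfrak b(0)\delta_0(dx),\qquad U:=(\mathfrak b^2+\mathfrak b')/2.
\]
For a complex-valued $\mathfrak b$, this kernel is defined by its Duhamel series. Consider also
\[
H_\nu(y):=\int_0^1\nu(t)\frac{g_{1-t}(y)}{\varphi(y)}H(1-t,y)dt
\quad\textrm{and}\quad H_0:=H(1,\cdot).
\]
In Case D, take $h(y):=y$ and $\mathfrak b:=e$. In Case V, take
\[
h(y):=y+e(y)\quad\textrm{and}\quad\mathfrak b:=-\frac{h''}{2h'}+ch'\tanh(c(x_*+h)).
\]
Then $x_*+h(Y)$ has the coefficients (\ref{outer}). By taking a logarithmic derivative, the proportionality in Proposition \ref{p_tail} is equivalent to
\[
\Xi_\nu(e):=\mathfrak b+\frac{H_\nu'}{H_\nu}-\frac{h''}{h'}+hh'-y=0.
\]
Note that $hh'-y\in\mathbb F$ by the definition of $\mathbb X$. Let $\Xi_0$ be the same map with $H_0$ in place of $H_\nu$ and with $c=0$. Clearly, $\Xi_0(0)=0$. Three lemmas are needed.

\begin{lemma}\label{l_H}
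There exists $r_0>0$ such that, uniformly for complex $\mathfrak b$ with $\|\mathfrak b\|_{\mathbb F}\leqslant r_0$, $|H-1|\leqslant1/2$ on $(0,1]\times\mathbb R_+$, and $t\mapsto H(t,\cdot)$ is bounded and Lipschitz continuous from $[1/2,1]$ into $W^{2,\infty}$.
\end{lemma}

\begin{lemma}\label{l_nu}
When $\delta\to0$, $\|H_\nu'/H_\nu-H_0'/H_0\|_{\mathbb F}\to0$, uniformly over these $\mathfrak b$'s and over the $\delta$-admissible $\nu$'s.
\end{lemma}

\begin{lemma}\label{l_lin}
The operator $\mathcal A:=D\Xi_0(0)$ is an isomorphism from $\mathbb X$ onto $\mathbb F$.
\end{lemma}

\subsubsection{Steps of the proof}
For $\delta$ and $c$ small, $\Xi_0$ and $\Xi_\nu$ are bounded maps from a fixed ball of the complexification of $\mathbb X$ into that of $\mathbb F$. Their values at each $y$ are holomorphic in $e$, so they are holomorphic. The term containing $c$ changes $\mathfrak b$ by $O(c)$ in $\mathbb F$, uniformly in $x_*$. With Lemma \ref{l_nu}, this shows that $\Xi_\nu-\Xi_0\to0$ uniformly on the ball when $\delta,c\to0$. By Cauchy's estimates, the differentials converge on a smaller ball.

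By Lemma \ref{l_lin}, one can therefore choose a small real ball $\mathbb B$, and then $\delta$ and $c_0$, such that $e\mapsto e-\mathcal A^{-1}\Xi_\nu(e)$ is a contraction from $\mathbb B$ into itself. Its fixed point is $e[\nu]$. The bound on $q_t^e(x_*)$ follows from (\ref{FK}) and Lemma \ref{l_H}.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_H}}
By a Laplace transform in $t$,
\begin{equation}\label{conv}
\int_0^tg_\tau(x)g_{t-\tau}(y-x)d\tau=\Psi\left(\frac{|x|+|x-y|}{\sqrt t}\right).
\end{equation}
Since $\Psi\leqslant C\varphi$ on $\mathbb R_+$, for $t\leqslant3$ and $\|\mathfrak b\|_{\mathbb F}\leqslant1$,
\[
\int_0^t\int g_\tau(x)g_{t-\tau}(y-x)|\mathcal U|(dx)d\tau\leqslant C\|\mathfrak b\|_{\mathbb F}\,g_t(y).
\]
So, the term of order $l$ of the Duhamel series is bounded by $(C\|\mathfrak b\|_{\mathbb F})^lg_t(y)$.

After rescaling its time variables by $t$, each term is holomorphic in the sector $\{|\arg t|<\pi/4,\ |t|<2\}$. There, with $t':=|t|^2/{\rm Re}(t)$, we have $g_{t'\tau}\leqslant|g_{t\tau}|\leqslant2^{1/4}g_{t'\tau}$ for every $\tau>0$. The bound thus extends to the sector, with $|g_t(y)|$ and a larger $C$. If $r_0$ is small, $H$ is holomorphic in $(t,\mathfrak b)$ and $|H-1|\leqslant1/2$.

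By Cauchy's estimates, $\partial_tH$ is bounded for $t$ in a complex neighbourhood of $[1/2,1]$, uniformly in $y$. For $y>0$,
\[
\tfrac12H''-(y/t)H'=\partial_tH+UH.
\]
Since $H$ is bounded, this gives
\[
H'(t,y)=-2\int_y^\infty e^{(y^2-x^2)/t}(\partial_tH+UH)(t,x)dx.
\]
So, $|H'|\leqslant C/(1+y)$ and then $|H''|\leqslant C$ on this neighbourhood. Cauchy's estimates give the Lipschitz continuity.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_nu}}
First, consider the contribution of $t\in[1/2,1]$ to $H_\nu$. It equals $I/\varphi$, where $I:=\int_0^{1/2}\nu(1-\tau)G_\tau d\tau$ and $G_\tau:=g_\tau H(\tau,\cdot)$. For $y>0$, an integration by parts in $\tau$ gives
\[
\tfrac12I''=UI+\nu(1/2)G_{1/2}+\int_0^{1/2}\nu'(1-\tau)G_\tau d\tau.
\]
Since $|G_\tau(y)|\leqslant C\tau^{-1/2}e^{-y^2}$, the functions $I$, $I''$ and then $I'$ are $O(\delta e^{-y^2})$. So, $I/\varphi$ and its first two derivatives are $O(\delta(1+y^2)e^{-y^2/2})$.

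For $t\leqslant1/2$, the weight $\omega(t,y):=g_{1-t}(y)/\varphi(y)$ satisfies
\[
e^{-y^2t}\leqslant\omega\leqslant\sqrt2e^{-y^2t/2},\qquad|\omega'|\leqslant2yt\omega,\qquad|\omega''|\leqslant(2t+4y^2t^2)\omega.
\]
Fix a small $\varepsilon>0$, and take $\delta\leqslant\varepsilon/4$. By admissibility, for $y\geqslant2$,
\[
\Omega(y):=\int_0^{1/2}\nu(t)\omega(t,y)dt\geqslant e^{-\delta y}-e^{-y^2/2}\geqslant\tfrac12e^{-\delta y}.
\]
By Lemma \ref{l_H}, the times $t\in[\varepsilon/y,1/2]$ contribute at most $Cy^2e^{-\varepsilon y/2}$ to $H_\nu$ and to its first two derivatives. This is at most $\varepsilon\Omega(y)$ for $y$ larger than some $y_\varepsilon\geqslant2$, which does not depend on $\delta$. For $t\leqslant\varepsilon/y$, we have $|\omega'|+|\omega''|\leqslant C\varepsilon\omega$ and $\|H(1-t,\cdot)-H_0\|_{W^{2,\infty}}\leqslant C\varepsilon$. Therefore, for $y\geqslant y_\varepsilon$,
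\[
H_\nu^{(l)}(y)=\Omega(y)(H_0^{(l)}(y)+O(\varepsilon))\textrm{ $;$ }l\in\{0,1,2\}.
\]
Since $\widehat\nu(1)\geqslant e^{-\delta}$, the measure $\nu(t)dt$ converges weakly to the Dirac mass at $0$ when $\delta\to0$. So, by Lemma \ref{l_H}, the same relations hold on $[0,y_\varepsilon]$, with $1$ in place of $\Omega(y)$, when $\delta$ is small enough. The common factor cancels in $H_\nu'/H_\nu$ and $H_\nu''/H_\nu$, and $|H_0|\geqslant1/2$. This proves the lemma.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_lin}}
{\bf Step 1 (the linearized equation).} For $f$ bounded on $\mathbb R$, consider
\[
\mathcal Kf(y):=\int_{\mathbb R}f(x)\Psi(|x|+|x-y|)dx.
\]
This is the kernel met by Bouchouev et al. (2002). By (\ref{conv}), $\mathcal Kf$ is the value at time $1$ of the solution of $(\partial_t-\frac12\partial_y^2)w=fg_t$ with zero initial condition.

Extend $e$ as an odd function. In Case D, Duhamel's formula for the Fokker-Planck equation gives $\mathcal Ae=(\dot p/\varphi)'$ with $\dot p=-(\mathcal Ke)'$. In Case V, the same holds with $\dot p=(\mathcal K(e''/2)-e\varphi)'$. Since $e(0)=0$ and
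\[
(\partial_t-\tfrac12\partial_y^2)(eg_t)=\tfrac12e''g_t-(e'g_t)',
\]
this equals $(\mathcal Ke')''$. In both cases, $\int_0^\infty\dot p=0$ by parity.

Take $\zeta\in\mathbb F$, and let $\Theta$ be its primitive such that $\int_0^\infty\Theta\varphi=0$. The equation $\mathcal Ae=\zeta$ is equivalent to $\mathcal Kf=W$ on $\mathbb R_+$, where
\begin{itemize}
\item in Case D, $f=e$ is odd and $W(y):=\int_y^\infty\Theta\varphi$;
\item in Case V, $f=e'$ is even and $W(y):=\int_y^\infty(x-y)\Theta(x)\varphi(x)dx$.
\end{itemize}
{\bf Step 2 (a contraction).} The Mills ratio $M(y):=\Psi(y)/\varphi(y)=\int_0^\infty e^{-yw-w^2/2}dw$ is decreasing and of order $(1+y)^{-1}$. It satisfies $M^{(l)}(y)=O((1+y)^{-l-1})$ and $M'=yM-1$. For $y>0$,
\begin{equation}\label{Kf}
\mathcal Kf(y)=\Psi(y)\int_0^yf+\int_0^\infty(f(y+w)+f(-w))\Psi(y+2w)dw.
\end{equation}
Moreover, $(\mathcal Kf)''+2\varphi f$ is given by the same expression with $\Psi''(x)=x\varphi(x)$ in place of $\Psi(x)$. So, the operator $\mathcal DW:=\frac12(yW/\Psi-W''/\varphi)$ satisfies $\mathcal D\mathcal Kf=f-\mathcal Lf$, where
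\begin{align*}
\mathcal Lf(y)&:=\int_0^\infty(f(y+w)+f(-w))\ell(y,w)dw,\\
\ell(y,w)&:=\tfrac12e^{-2yw-2w^2}\left(y+2w-y\frac{M(y+2w)}{M(y)}\right).
\end{align*}
The kernel $\ell$ is nonnegative, and dropping its last term gives $\int_0^\infty\ell(y,w)dw\leqslant1/4$. So, $\|\mathcal Lf\|_\infty\leqslant\|f\|_\infty/2$ for $f$ odd or even. In particular, $\mathcal A$ is injective.

By the bounds on $M$, for $l\leqslant2$,
\[
|\partial_y^l\ell(y,w)|\leqslant Cw(1+w)^2e^{-2yw-2w^2},
\]
and the integral of this bound is $O((1+y)^{-2})$. Differentiate under the integral sign. For $l\leqslant2$ and $\varepsilon$ small, $\mathcal L$ is a contraction of $W^{l,\infty}$ for the norm $\sum_{i\leqslant l}\varepsilon^i\|f^{(i)}\|_\infty$. Moreover, $(\mathcal Lf)^{(i)}=O((1+y)^{-2})$ for $i\leqslant l$.
\\
\\
{\bf Step 3 (surjectivity).} In Case D, an integration by parts gives
\[
2\mathcal DW(y)=\zeta(y)+y\int_0^\infty\frac{M(y+w)}{M(y)}e^{-yw-w^2/2}\zeta(y+w)dw,
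\]
which belongs to $\mathbb F$. In Case V, since $M+yM'=M''$,
\[
2\mathcal DW(y)=\frac{y}{M(y)}\int_0^\infty we^{-yw-w^2/2}(\Theta(y+w)-\Theta(y))dw-\frac{M''(y)}{M(y)}\Theta(y).
\]
Since $\Theta'$ and $\Theta''$ are bounded, this function and its derivative are $O((1+y)^{-1})$, and its second derivative is bounded. In both cases, $f:=(\mathbf I-\mathcal L)^{-1}\mathcal DW$ inherits these bounds by Step 2.

The function $\mathcal Kf-W$ is a bounded solution of $w''=(y\varphi/\Psi)w$, and so a multiple of $\Psi$. Its value at $0$ vanishes in Case D, and its derivative at $0$ vanishes in Case V. Therefore, $\mathcal Kf=W$. In Case V, $W/\Psi$ is bounded, so (\ref{Kf}) shows that $e(y):=\int_0^yf$ is bounded. Thus $e\in\mathbb X$ in both cases, and the bounded operator $\mathcal A$ is bijective.\hfill$\Box$

\subsection{Proof of Theorems \ref{th_drift} and \ref{th_vol}}
Let us recall some standard facts (see It\^o and McKean (1965), Chapter 4). Consider a diffusion on $\mathbb R_+$ reflected at $0$, with $b$ bounded and with $a$ continuous, bounded and bounded away from zero. Its scale and speed densities are defined, up to one normalizing constant, by
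\begin{equation}\label{ms}
s'/s=-2b/a\quad\textrm{and}\quad ams=1.
\end{equation}
They are continuous, and the associated measures are also denoted by $s$ and $m$.

The transition density $u(t,x,y)$ with respect to $m$ is positive and continuous. It solves $(u'/s)'=2m\partial_tu$ with the Neumann condition at $0$, and so do its time derivatives. By the spectral theorem, $u(t,x,x)$ is nonincreasing in $t$, and $u$ is holomorphic on $\{{\rm Re}(t)>0\}$ with
\begin{equation}\label{spec}
|u(t,x,y)|^2\leqslant u({\rm Re}(t),x,x)\,u({\rm Re}(t),y,y).
\end{equation}
For the process started at $0$, consider the flux
\[
\mathcal J(t,x):=\partial_t\mathbb P(X_t>x)=-\int_0^x\partial_tu(t,0,y)m(y)dy=-\frac{\partial_xu(t,0,x)}{2s(x)}.
\]
It is nonnegative by stochastic monotonicity, because $0$ is the smallest state.
\\
\\
{\bf The common density.} Take $\mathbb B$, $\delta$ and $c_0$ from Proposition \ref{p_tail}. Then, take $n$, $\mu$ and $\rho$ from Proposition \ref{p_chain}, applied with $\delta/2$. The last parameter $L$ will be large. In Case V, take either $c=0$ or $c=L^{-2}$.

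Choose consecutive intervals $C_0,E_0,\dots,C_{n-1},E_{n-1}$ with union $[0,x_*]$, and a smooth positive probability density $p$ on $\mathbb R_+$. We require that $p$ is constant near $0$, that it is proportional to $\varphi(\cdot-x_*)$ on $[x_*,\infty)$, and that, when $L\to\infty$:
\begin{itemize}
\item $\int_{C_i}p\to\mu_i$ and $\int_{E_i}p\leqslant e^{-L^2}$;
\item in Case D, $\int_{C_i}1/p\to0$, $\int_{E_i}1/p\to\rho_i$ for $i<n-1$, and $\int_{E_{n-1}}1/p\sim L$;
\item in Case V, $C_i$ has length $1$ and $E_i$ has length $L\rho_i$.
\end{itemize}
Such a density exists. Indeed, a constant function on an interval of suitable length has any prescribed values of $\int p$ and $\int1/p$, and the junctions can be smoothed on arbitrarily short intervals. Since $\sum_i\mu_i<1$, $p(x_*)$ has a positive limit.
\\
\\
{\bf The candidate coefficients.} Let $j^0$ be any of the $k$ fixed points, and set $\mathbf D:=D\Gamma(j^0)$. The map
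\[
\mathcal N(j):=j+(\mathbf I-\mathbf D)^{-1}(\Gamma(j)-j)
\]
fixes $j^0$ and has a zero differential there. Choose a closed ball $\mathcal B\subset(0,\infty)^n$ centered at $j^0$, so small that:
\begin{itemize}
\item $\mathcal N$ maps $\mathcal B$ into the concentric ball of half its radius;
\item $\nu_j$ is $\delta/2$-admissible for every $j\in\mathcal B$;
\item the $k$ balls obtained in this way are disjoint.
\end{itemize}
For $J\in C([0,x_*])$, let $\mathbf j(J)$ be the vector of its values at the right endpoints of $E_0,\dots,E_{n-1}$. For a constant $\mathfrak K$ chosen later, let $\mathcal C$ be the convex set of the pairs $(J,e)\in C([0,x_*])\times\mathbb B$ such that
\[
\|J\|_\infty\leqslant\mathfrak K,\qquad\mathbf j(J)\in\mathcal B,\qquad\sup_{x,x'\in E_i}|J(x)-J(x')|\leqslant1/L\textrm{ $;$ }\forall i<n.
\]
Each pair defines a diffusion. On $[x_*,\infty)$, its coefficients are given by (\ref{outer}). On $[0,x_*]$, they are given by (\ref{ms}) with $m:=p/v$, where
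\begin{align*}
v(x)&:=\exp\left(-2\int_0^x\frac Jp\right),&s&:=\frac vp&&\textrm{in Case D},\\
v(x)&:=(aps)(x_*)+2\int_x^{x_*}Js,&s(x)&:=\frac{1}{L\cosh(cx)^2}&&\textrm{in Case V}.
\end{align*}
In Case V, $a(x_*)$ is the value given by (\ref{outer}), so $a$ is continuous. Moreover, $v\geqslant v(x_*)>0$ for $L$ large, because $J$ has a positive lower bound on the $E_i$'s and $s(C_i)\leqslant1/L$. In both cases,
\begin{equation}\label{vJ}
v'=-2Js\quad\textrm{on }[0,x_*].
\end{equation}

\begin{lemma}\label{l_lim}
There exists $\mathfrak c>0$, not depending on $\mathfrak K$, such that for $L$ large enough and every $(J,e)\in\mathcal C$:
\begin{enumerate}
\item $m([0,x_*])\leqslant\mathfrak c$, $m(E_i)\leqslant L^{-2}$, and $|\partial_tu(1,0,\cdot)|\leqslant\mathfrak c$ on $[0,x_*]$;
\item $\nu:=\mathcal J(\cdot,x_*)$ is $\delta$-admissible.
\end{enumerate}
Moreover, $\mathbf j(\mathcal J(1,\cdot))-\Gamma(\mathbf j(J))\to0$ when $L\to\infty$, uniformly on $\mathcal C$.
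\end{lemma}

\subsubsection{Steps of the proof}
{\bf Step 1 (a fixed point).} Let $\chi_i:[0,x_*]\to[0,1]$ be continuous, equal to $1$ on $E_i$ and to $0$ on the other $E_l$'s. For $(J,e)\in\mathcal C$, write $j:=\mathbf j(J)$ and $\widetilde j:=\mathbf j(\mathcal J(1,\cdot))$. Define $\mathcal T(J,e):=(\widetilde J,e[\nu])$, where
\[
\widetilde J:=\mathcal J(1,\cdot)+\sum_{i<n}[(\mathbf I-\mathbf D)^{-1}\mathbf D(\widetilde j-j)]_i\chi_i.
\]
By Lemma \ref{l_lim},
\begin{equation}\label{newton}
\mathbf j(\widetilde J)=j+(\mathbf I-\mathbf D)^{-1}(\widetilde j-j)=\mathcal N(j)+o(1),
\end{equation}
which belongs to $\mathcal B$ for $L$ large. The oscillation of $\widetilde J$ on $E_i$ is at most $\mathfrak cL^{-2}$. For $L$ large, $\|\widetilde J\|_\infty$ is bounded by a constant not depending on $\mathfrak K$. Fix $\mathfrak K$ above this constant and such that $\mathcal C$ is not empty. Then fix one large $L$ for all the $k$ fixed points, so that $\mathcal T(\mathcal C)\subset\mathcal C$.

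Equip $\mathbb B$ with the topology of locally uniform convergence (of $e$, $e'$ and $e''$ in Case V). It is compact by Ascoli's theorem. Since $L$ is now fixed, the functions $\mathcal J(1,\cdot)$ are uniformly Lipschitz continuous on $[0,x_*]$. So, $\mathcal T(\mathcal C)$ is relatively compact.

Let us check that $\mathcal T$ is continuous. If $(J_l,e_l)\to(J,e)$, then the scale and speed densities converge locally uniformly, the coefficients are uniformly bounded, and the diffusions converge in distribution. For $x\leqslant x_*$, the holomorphic functions $t\mapsto\mathbb P(X_t\leqslant x)$ are locally uniformly bounded by (\ref{spec}) and (\ref{diag}) below. By Vitali's theorem and equicontinuity, $\mathcal J_l(1,\cdot)\to\mathcal J(1,\cdot)$ uniformly on $[0,x_*]$. Moreover, $\nu_l(t)dt\to\nu(t)dt$ weakly on $[0,1]$.

Let $\overline e$ be a limit point of $(e[\nu_l])_l$. Along the corresponding subsequence, the diffusions reflected at $x_*$ converge in distribution. So, the proportionality in Proposition \ref{p_tail} passes to the weak limit, and $\overline e=e[\nu]$ by uniqueness. Thus $\mathcal T$ is continuous.

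By the Schauder-Tychonoff theorem, $\mathcal T$ has a fixed point $(J,e)$. By (\ref{newton}), $\widetilde j=j$ at this point. Therefore,
\[
J=\mathcal J(1,\cdot)\textrm{ on }[0,x_*]\quad\textrm{and}\quad e=e[\nu].
\]
{\bf Step 2 (the density at time $1$ is $p$).} Let $\overline p:=u(1,0,\cdot)m$ be the density of $X_1$ for this fixed point. By (\ref{vJ}), $u(1,0,\cdot)-v$ is a constant $\mathfrak a$ on $[0,x_*]$. So, $\overline p-p=\mathfrak am$ on this interval. On $[x_*,\infty)$,
\[
u(t,0,\cdot)m=\int_0^t\nu(\tau)q_{t-\tau}^ed\tau.
\]
Indeed, after division by $m$, the Laplace transform of each side is the decreasing positive solution of $(w'/s)'=2\lambda mw$ such that $-w'(x_*)/(2s(x_*))=\widehat\nu(\lambda)$.

Since $e=e[\nu]$, there is a constant $\mathfrak a'$ such that $\overline p-p=\mathfrak a'p$ on $[x_*,\infty)$. By continuity at $x_*$, $\mathfrak a$ and $\mathfrak a'$ have the same sign. Since $\overline p$ and $p$ both have integral $1$, we conclude that $\overline p=p$.
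\\
\\
{\bf Step 3 (regularity and conclusion).} Extend $p$, $m$, $s$ and $u_l:=\partial_t^lu(1,0,\cdot)$ as even functions. By the Neumann condition and Step 2, on $\mathbb R$,
\[
(u_l'/s)'=2mu_{l+1}\quad\textrm{and}\quad m=p/u_0.
\]
Moreover, $s=1/m$ in Case D, and $s$ is smooth in Case V. So, if $m$, $s$ and all the $u_l$'s are $C^r$, then they are $C^{r+1}$. By induction, $a$ is smooth and even, and $b$ is smooth and odd. Outside $[-x_*,x_*]$, the required bounds on the coefficient and on its derivative follow from $e\in\mathbb B$.

The density $p$ is the same for the $k$ fixed points. The $k$ coefficients are distinct, because they determine $J=\mathcal J(1,\cdot)$ and the vectors $\mathbf j(J)$ lie in disjoint balls. By Section \ref{s_half}, both theorems are proved.\hfill$\Box$

\subsubsection{Proof of Lemma \ref{l_lim}}
By compactness of $\mathcal B$, it suffices to consider sequences of pairs along which $L\to\infty$ and $\mathbf j(J)\to j\in\mathcal B$. Let $v_i$, $m_i$ and $s_i$ be given by (\ref{def_v}).
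\\
\\
{\bf Step 1 (speed and scale).} By the choice of $p$, $v\to v_i$ uniformly on $C_i$, $v(x_*)\to0$, and $v\geqslant e^{-CL}$ on $[0,x_*]$. Together with (\ref{vJ}), this gives
\[
m(C_i)\to m_i,\quad s(C_i)\to0,\quad m(E_i)\leqslant e^{CL-L^2},\quad s(E_i)=\int_{E_i}\frac{-v'}{2J}\to s_i,\quad m(x_*)\to\infty.
\]
{\bf Step 2 (Laplace transforms).} For $\lambda\geqslant1$, let $\widehat u(x)$ be the Laplace transform of $u(\cdot,0,x)$, and set $\widehat{\mathcal J}(x):=\lambda\int_0^\infty e^{-\lambda t}\mathbb P(X_t>x)dt$. Then,
\[
\widehat u'=-2s\widehat{\mathcal J},\qquad\widehat{\mathcal J}'=-\lambda m\widehat u,\qquad\widehat{\mathcal J}(0)=1,\qquad\widehat u(x_*)=R(\lambda)\widehat{\mathcal J}(x_*),
\]
where $R(\lambda):=m(x_*)^{-1}\int_0^\infty e^{-\lambda t}q_t^e(x_*)dt$. By Proposition \ref{p_tail}, and since $q_t^e(x_*)$ is nonincreasing in $t$, $R(\lambda)\leqslant R(1)\to0$.

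Consider an interval with speed measure $\mathfrak m$ and scale measure $\mathfrak s$. As in the theory of strings (see Kac and Krein (1974)), the vector $(\widehat u,\widehat{\mathcal J})$ at its left endpoint is the product of a matrix $\mathbf T$ with the vector at its right endpoint. In the Picard series of $\mathbf T$, an iterated integral with $l$ factors $m$ and $l'$ factors $s$ is at most $\mathfrak m^l\mathfrak s^{l'}/(l!\,l'!)$. So, entrywise,
\[
\begin{pmatrix}1&2\mathfrak s\\ \lambda\mathfrak m&1\end{pmatrix}\leqslant\mathbf T\leqslant e^{\sqrt{8\lambda\mathfrak m\mathfrak s}}\begin{pmatrix}1&2\mathfrak s\\ \lambda\mathfrak m&1\end{pmatrix}.
\]
By Step 1, $\mathfrak m\mathfrak s\to0$ on each of the $2n$ intervals. Therefore, the value of $\widehat{\mathcal J}$ at the right endpoint of $E_i$ converges to $\widehat{\mathcal J}_i$, where
\[
\widehat u_i-\widehat u_{i+1}=2s_i\widehat{\mathcal J}_i,\qquad\widehat{\mathcal J}_{i-1}-\widehat{\mathcal J}_i=\lambda m_i\widehat u_i,\qquad\widehat{\mathcal J}_{-1}=1,\qquad\widehat u_n=0.
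\]
These are the Laplace transforms of the forward equations of $\mathbf Q(j)$.

The upper bound on $\mathbf T$ also bounds $1/\widehat\nu(\lambda)=1/\widehat{\mathcal J}(x_*)$ by $e^{o(1)\sqrt\lambda}$ times a polynomial of degree at most $2n$. The coefficients of this polynomial converge to those of $1/\widehat\nu_j$. Since $\nu_j$ is $\delta/2$-admissible, for $L$ large,
\begin{equation}\label{lap}
1/\widehat\nu(\lambda)\leqslant e^{o(1)\sqrt\lambda}\left(e^{\delta\sqrt\lambda/2}+o(1)\lambda^{2n}\right)\leqslant e^{\delta\sqrt\lambda}\textrm{ $;$ }\forall\lambda\geqslant1.
\end{equation}
{\bf Step 3 (conclusion).} Take $\lambda=1$ and $x\leqslant x_*$. By the Wronskian formula, the Green function at $(x,x)$ is at most $\widehat u(x)/\widehat{\mathcal J}(x)$. Since $\widehat{\mathcal J}$ is decreasing, this is at most $R(1)+2s([0,x_*])$. Since $u(t,x,x)$ is nonincreasing in $t$,
\begin{equation}\label{diag}
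u(t,x,x)\leqslant\frac{R(1)+2s([0,x_*])}{1-e^{-t}}\textrm{ $;$ }\forall t>0.
\end{equation}
The numerator converges to $2\sum_is_i$, and $m([0,x_*])\to\sum_im_i$. These limits are bounded on $\mathcal B$ and do not involve $\mathfrak K$. So, (\ref{spec}), Cauchy's estimates and Step 1 prove assertion (1).

By the same bounds, the holomorphic functions $t\mapsto\mathbb P(X_t\leqslant x)=\int_0^xu(t,0,y)m(y)dy$ form a normal family on $\{{\rm Re}(t)>0\}$. They take their values in $[0,1]$ for real $t$. When $x$ is the right endpoint of $E_i$, Step 2 identifies the Laplace transform of any limit. So, these functions converge, with all their derivatives, to $\sum_{l\leqslant i}(e^{t\mathbf Q(j)})_{0,l}$.

At $t=1$, this gives $\mathbf j(\mathcal J(1,\cdot))\to\Gamma(j)$. For $i=n-1$, it gives $\nu\to\nu_j$ in $C^1([1/2,1])$. Since $\nu\geqslant0$ and $\int_0^\infty\nu\leqslant1$, assertion (2) follows from (\ref{lap}).\hfill$\Box$

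\end{document}
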